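# Bandit Learning in Matching Markets with Nearly Additive Switching Cost

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how often players must change partners to learn the player-optimal stable matching in a market with $N$ players, $K\ge N$ arms, horizon $T$ and minimum preference gap $\Delta$. The best previous guarantee spends $O(K\log T)$ switches per player to obtain regret $O(K\log T/\Delta^2)$. We give a decentralized algorithm with the same regret and only $O(K\log\log T+\log T/\log\log T)$ switches on every sample path. More generally, for $2\le q\le\log T/\log\log T$, regret $O(T^{1/q}K/\Delta^2)$ is achievable with $O(K\log q+q)$ switches. Previously, about $Kq$ switches gave a regret larger by a factor $\log T$. For regret $O(\sqrt{KT\log T}/\Delta)$, we reduce the number of switches from $O(K\log\log T)$ to $O(K+\log\log T)$. We also prove lower bounds that hold even for centralized algorithms. For $3\le N\le K\le e^{\sqrt{\log T}}$, the last bound is optimal up to a constant factor. The general trade-off is optimal as well when $K\le N+1$, $K\ge2N$ or $N\log q\le q$.

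## 1 Introduction

In a two-sided market, participants often discover their preferences only by trying partners. Bandit learning in matching markets (Liu et al., 2020) models this process and compares each player's reward with her reward in the player-optimal stable matching. Regret $O(K\log T/\Delta^2)$ is attainable without a central platform (Zhang et al., 2022; Kong & Li, 2023), but these algorithms reassign players in almost every exploration round.

Anonymous (n.d.) introduced a hard budget on such reassignments. Their algorithm, SCAM, runs $q$ phases of growing length, and every player visits all $K$ arms in every phase. It uses about $Kq$ switches and has regret $O(T^{1/q}K\log T/\Delta^2)$. The product $Kq$ looks natural: $\Delta$ is unknown, so $q$ precisions must be tried, and there are $K$ arms to try at each.

We show that this product can be avoided. To justify a finer precision, the market needs only a *witness* that $\Delta$ is small. Two arms that lie among some player's top $N+1$ and cannot yet be told apart form such a witness, and refining them costs $O(1)$ switches.

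Two obstacles remain. First, different players need different pairs, and these requests must be scheduled without collisions and without losing a factor $N$ in regret. Second, many arms may be nearly tied around rank $N+1$, so that no pair is known to be a witness. In that case we find a matching that is nearly as good as the optimum for everyone and leaves room to explore. Exploration is then so cheap that the precision can improve doubly exponentially.

Our results are as follows.

- For $2\le q\le\log T/\log\log T$, we obtain regret $O(T^{1/q}K/\Delta^2)$ with $O(K\log q+q)$ switches. If $K\le N+1$, then $O(K+q)$ switches suffice.
- We obtain the regret of SCAM's minimax instantiation with $O(K+q)$ switches in place of $Kq$.
- For $3\le N\le K\le e^{\sqrt{\log T}}$, we prove a lower bound of $\Omega(K+(K-N)\log q+q)$ switches for the first guarantee. We also prove a lower bound of $\Omega(K+\log\log T)$ for regret $O(\sqrt{KT\log T}/\Delta)$.

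In particular, fix $3\le N\le K$ and let $T$ be large. The budget needed for regret $O(K\log T/\Delta^2)$ is then $\Theta(\log T/\log\log T)$, with constants independent of the size of the market.

## 2 Related Work

For a single player, switching has been treated as a penalty (Dekel et al., 2014) and as a constraint. Constraints are closely related to batching (Perchet et al., 2016; Gao et al., 2019), from which the geometric and minimax grids originate. The quantity $\log T/\log\log T$ already appears as a lower bound on batches in Gao et al. (2019). Simchi-Levi & Xu (2023) show that the exponent of the minimax regret with $S$ switches is governed by $\lfloor(S-1)/(K-1)\rfloor$, so the product form is necessary in their problem. In a market, competition forces a $1/\Delta^2$ dependence (Sankararaman et al., 2021), and we exploit the room that this leaves for exploration that harms nobody else.

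For matching markets, the closest work is Anonymous (n.d.). We improve parts (a) and (b) of its Theorem 4.1. Its part (c) concerns a relaxed benchmark that we do not study. A separate line of work improves the dependence of regret on $K$ when switching is free, in general markets (Kong et al., 2024) and under serial dictatorship (Wang & Li, 2025). We keep the regret targets of Anonymous (n.d.) and minimize the budget.

**Table 1:** Player-optimal stable regret and worst-case switches per player. The lower bounds assume $3\le N\le K\le e^{\sqrt{\log T}}$.

| | Regret | Switches |
|---|---|---|
| Kong & Li (2023) | $O(K\log T/\Delta^2)$ | $O(T)$ |
| Kong et al. (2024) | $O(N^2\log T/\Delta^2+K\log T/\Delta)$ | $O(T)$ |
| SCAM, geometric | $O(K\log T/\Delta^2)$ | $O(K\log T)$ |
| **Theorem 4.1(a)** | $O(K\log T/\Delta^2)$ | $O\big(K\log\log T+\frac{\log T}{\log\log T}\big)$ |
| **Theorem 5.1(a)** | $O(K\log T/\Delta^2)$ | $\Omega\big(K+(K-N)\log\log T+\frac{\log T}{\log\log T}\big)$ |
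| SCAM, minimax | $O(\sqrt{KT\log T}/\Delta)$ | $O(K\log\log T)$ |
| **Theorems 4.1(b), 5.1(b)** | $O(\sqrt{KT\log T}/\Delta)$ | $\Theta(K+\log\log T)$ |

Several of our tools are borrowed:

- Index estimation and the restriction to the top $N+1$ arms follow Sankararaman et al. (2021) and Kong & Li (2023).
- Exploration is interleaved with deferred acceptance in Kong et al. (2024).
- Sending quantized estimates through actions follows Boursier & Perchet (2019) and Shi et al. (2021).
- Guessing at low confidence and then verifying is the approach of Karnin (2016).
- Our lower bounds combine the time-window arguments of the limited-adaptivity literature (Gao et al., 2019; Dong et al., 2020) with the harm that one player's exploration does to another (Liu et al., 2020; Sankararaman et al., 2021).

## 3 Preliminaries

There are players $p_1,\dots,p_N$ and arms $a_1,\dots,a_K$, with $N\le K$ and $K\ge2$. The horizon is $T\ge16$, and logarithms are natural. Player $p_i$ has unknown, pairwise distinct means $\mu_{i,j}\in(0,1]$. Each arm has a strict ranking of the players, which the players do not know.

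In each round a player proposes to an arm or stays idle, and each arm accepts its favorite proposer. Let $\bar A_i(t)$ be the arm matched to $p_i$ in round $t$, or $\emptyset$ if there is none. A matched player receives an independent 1-subgaussian reward with the corresponding mean. An unmatched player receives $\mu_{i,\emptyset}=0$. Players know $N$, $K$ and $T$. After each round they see their own outcome and the set of matched arms, which is the feedback used in SCAM's monitoring step.

Let $m^*$ be the player-optimal stable matching. The *loss* of $p_i$ in round $t$ is $\mu_{i,m_i^*}-\mu_{i,\bar A_i(t)}\le1$, and her regret is
$$Reg_i(T)=\mathbb E\sum_{t=1}^T\big(\mu_{i,m_i^*}-\mu_{i,\bar A_i(t)}\big).$$

In upper bounds, every $t$ with $\bar A_i(t)\ne\bar A_i(t+1)$ counts as a switch, including moves to and from $\emptyset$. In lower bounds, we first delete the unmatched rounds and count only changes of arm. The unit cost of Anonymous (n.d.) lies between these two counts, so both kinds of bound apply to it. All constants hidden in $O(\cdot)$ and $\Omega(\cdot)$ are absolute.

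## 4 Unit Switching Cost

Our algorithm plays in *blocks*. In a block of size $n$, some players each sample a different arm $n$ times. Each then announces her rounded estimate through the timing of one idle round. A block lasts at most $3n$ rounds and costs each of these players at most four switches. All estimates are therefore public, and all players can compute the same schedule. A *sweep* is a sequence of at most $K$ blocks in which each player measures a prescribed set of arms. Write
$$L=32\log T,\qquad \ell=24\log(2K\log T),\qquad w(n)=\sqrt{L/n}.$$

There are two subroutines, specified in Appendix A.

**Rank** sorts a set $H_i$ of arms for each player. It uses a grid of sample sizes $n_1<n_2<\cdots$ and a global *level* $s$ that is never reset. It inserts arms one at a time, revisits only arms whose confidence intervals overlap, and raises the level only when it has a witness. It costs each player $O(K)$ switches, plus $O(1)$ per raise.

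**Repair** extends the list of a player who has exhausted her known preferences during deferred acceptance. Such a player has many arms that are almost as good as her stable partner. She explores those that nobody holds, at high precision and small loss. Either she learns enough never to run out again, or she certifies that $\Delta$ is much smaller than the current precision.

**Algorithm 1: Witness-Guided Matching**

1. Make the players' indices and the arms' rankings public (Appendix A.1). Set $s=1$ and $M=n_1$.
2. If $K\le N+1$, call Rank with every $H_i$ equal to the set of all arms. Play the resulting player-proposing Gale–Shapley matching until the end.
3. Otherwise, start a *phase*. Put $w=w(M)$ and $M^+=\lceil M/(Nw)\rceil$. All players sweep all arms with size $M$, obtaining estimates $x_{i,j}$. Let $\theta_i$ be the $(N+1)$-th largest estimate of $p_i$, and set
$$H_i=\{a_j:x_{i,j}>\theta_i+2w\},\qquad G_i=\{a_j:x_{i,j}\ge\theta_i-2w\}.$$
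4. Call Rank on $(H_i)_i$. Let $\sigma_i$ be the sorted list of $H_i$, cut after its last arm with $x_{i,j}>\theta_i+4w$. If there is no such arm, $\sigma_i$ is empty. Start a fresh simulation of player-proposing deferred acceptance on these lists. The simulation takes no rounds.
5. Continue the simulation until every player is held or has been rejected by her whole list. If all players are held, play this matching until the end.
6. Otherwise, call Repair for the unheld player of smallest index. If it extends her list, go to Step 5. If it fails, set $M$ to the largest block size used so far and go to Step 3.

The budget $S$ is enforced by a *guard*: a player who has made $S-1$ switches stays idle from then on. If inaccurate estimates make an instruction impossible to execute, all players stay idle from then on.

We use two grids. Both satisfy $n_1\ge4N^2L$ and $n_{s+1}\ge4n_s$.

- **Geometric instantiation.** Put $\rho=T^{1/q}/\log T$ and $\gamma=\lceil4\rho L/\ell\rceil$. Take $n_1=\lceil4\rho N^2L\rceil$ and $n_{s+1}=\gamma n_s$.
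- **Minimax instantiation.** Put $b=T^{1/(2-2^{1-q})}$. Take $n_1=\lceil\max\{4N^2L,\,Nb\sqrt{L/K}\}\rceil$ and $n_{s+1}=\max\{4n_s,\lceil b\sqrt{n_s/K}\rceil\}$.

If $T<KL$, the players simply stay idle, which meets both regret bounds below. We therefore assume $T\ge KL$, which implies $\ell\le L$.

### 4.1 Theoretical Analysis

**Definition 1 (Minimum preference gap).** The *leading arms* of a player are her $\min\{N+1,K\}$ best arms. The gap $\Delta$ is the smallest difference between the means of two leading arms of the same player.

There are at least $N/2$ consecutive gaps among a player's leading arms, so $\Delta\le2/N$. Gaps among the other arms may be arbitrarily small.

**Theorem 4.1.** *Algorithm 1 has the following guarantees for every market and every player $p_i$. The switching bounds hold on every sample path.*

*(a) Let $2\le q\le\log T/\log\log T$. The geometric instantiation, with a budget $S=O(K\log q+q)$, satisfies*
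$$Reg_i(T)=O\!\left(T^{1/q}\,\frac K{\Delta^2}\right).$$
*If $K\le N+1$, a budget $O(K+q)$ suffices. In particular, $O(K\log\log T+\log T/\log\log T)$ switches give regret $O(K\log T/\Delta^2)$.*

*(b) Let $q\ge1$ be an integer. The minimax instantiation, with a budget $S=O(K+q)$, satisfies*
$$Reg_i(T)=O\!\left(T^{\frac1{2-2^{1-q}}}\,\frac{\sqrt{K\log T}}{\Delta}\right).$$
*In particular, $O(K+\log\log T)$ switches give regret $O(\sqrt{KT\log T}/\Delta)$.*

The proofs are in Appendices B.1 and B.2. In terms of the budget, the exponent of $T$ for geometric SCAM is about $K/S$. In part (a) it is $O(1/S+2^{-\Omega(S/K)})$, until the regret becomes logarithmic. We have not optimized constants, so SCAM can be preferable when $S$ is a small multiple of $K$.

**Remark 4.1.** The expected number of switches of the geometric instantiation is also $O(K\log\log(4/\Delta)+\log(1/\Delta))$, which is independent of $T$ (Appendix B.3). The corresponding bound for SCAM is $O(K\log(\log T/\Delta^2))$.

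## 5 Lower Bounds on the Switching Budget

The next theorem allows a randomized central platform that sees all rewards and knows the arms' rankings. Its regret assumptions are weaker than the guarantees of Theorem 4.1 by factors that grow with $T$.

**Theorem 5.1.** *There are absolute constants $c,q_0,T_0>0$ with the following property. Let $3\le N\le K\le e^{\sqrt{\log T}}$. Consider an algorithm under which each player almost surely makes at most $S$ switches, in every market with unit-variance Gaussian rewards.*

*(a) Let $q_0\le q\le\log T/\log\log T$. If $\max_iReg_i(T)\le T^{1/q}K\log T/\Delta^2$ in every such market, then*
$$S\ge c\,\big(K+(K-N)\log q+q\big).$$

*(b) Let $T\ge T_0$. If $\max_iReg_i(T)\le\sqrt{KT}\,\log T/\Delta$ in every such market, then $S\ge c\,(K+\log\log T)$.*

The proof is in Appendix B.4. Each term in (a) has its own cause. Every arm must be tried once. A near-tie between two arms that other players want must be revisited $\Omega(q)$ times. A near-tie among $K-N+1$ arms that nobody else wants must be revisited $\Omega(\log q)$ times.

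**Remark 5.1.** Part (a) matches Theorem 4.1(a) up to a constant factor if $K\le N+1$, if $K\ge2N$, or if $N\log q\le q$. In the remaining range the bounds differ by a factor $O(\log q)$, and we do not determine the exact order.

## 6 Conclusion

Players can adapt to an unknown preference gap without revisiting every arm at every precision. This reduces the switching budget from $Kq$ to $O(K\log q+q)$, and both terms are necessary in general. Open questions include the exact budget in large, nearly balanced markets, and the best dependence on heterogeneous costs. For the latter, our results give the bounds above multiplied by the largest cost.

## References

Anonymous. Bandit learning in matching markets with switching cost. Manuscript under double-blind review, n.d.

E. Boursier and V. Perchet. SIC-MMAB: Synchronisation involves communication in multiplayer multi-armed bandits. *NeurIPS*, 2019.

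O. Dekel, J. Ding, T. Koren, and Y. Peres. Bandits with switching costs: $T^{2/3}$ regret. *STOC*, 2014.

K. Dong, Y. Li, Q. Zhang, and Y. Zhou. Multinomial logit bandit with low switching cost. *ICML*, 2020.

D. Gale and L. S. Shapley. College admissions and the stability of marriage. *American Mathematical Monthly*, 69(1):9–15, 1962.

Z. Gao, Y. Han, Z. Ren, and Z. Zhou. Batched multi-armed bandits problem. *NeurIPS*, 2019.

Z. Karnin. Verification based solution for structured MAB problems. *NeurIPS*, 2016.

F. Kong and S. Li. Player-optimal stable regret for bandit learning in matching markets. *SODA*, 2023.

F. Kong, Z. Wang, and S. Li. Improved analysis for bandit learning in matching markets. *NeurIPS*, 2024.

T. Lattimore and C. Szepesvári. *Bandit Algorithms*. Cambridge University Press, 2020.

L. T. Liu, H. Mania, and M. I. Jordan. Competing bandits in matching markets. *AISTATS*, 2020.

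D. G. McVitie and L. B. Wilson. The stable marriage problem. *Communications of the ACM*, 14(7):486–490, 1971.

V. Perchet, P. Rigollet, S. Chassang, and E. Snowberg. Batched bandit problems. *Annals of Statistics*, 44(2):660–681, 2016.

A. Sankararaman, S. Basu, and K. A. Sankararaman. Dominate or delete: Decentralized competing bandits in serial dictatorship. *AISTATS*, 2021.

C. Shi, W. Xiong, C. Shen, and J. Yang. Heterogeneous multi-player multi-armed bandits: Closing the gap and generalization. *NeurIPS*, 2021.

D. Simchi-Levi and Y. Xu. Phase transitions in bandits with switching constraints. *Management Science*, 69(12):7182–7201, 2023.

Z. Wang and S. Li. Optimal analysis for bandit learning in matching markets with serial dictatorship. arXiv:2512.06758, 2025.

## A Algorithms

Every unspecified choice is made by a fixed rule known to all players.

### A.1 Initialization and Blocks

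For each arm in turn, the players spend $N$ rounds proposing to it, and each stays idle once she has been accepted. The round of her acceptance tells a player her rank at that arm. Her rank at $a_1$ is her index, and we relabel the players accordingly.

Next, $p_i$ occupies $a_i$ for $K$ frames of $N$ rounds. In frame $j$ she is idle only in the round numbered by her rank at $a_j$. The arms' rankings are now public. Initialization takes $2NK$ rounds and $O(K)$ switches per player.

A block of size $n$ assigns distinct arms to its *measuring* players. Each pulls her arm $n$ times, clips the empirical mean to $[0,1]$, and rounds it to the nearest multiple $k/n$. This value is her *estimate*. During the next $n+1$ rounds she stays on the arm, except in the $(k+1)$-th. No other player uses that arm, so everyone learns the estimate. Blocks with no measuring player are skipped. Outside Repair, players who are not measuring are idle.

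*Shift* $k\in\{1,\dots,K\}$ assigns arm $a_{i+k}$ to $p_i$, with indices modulo $K$. A sweep goes through the $K$ shifts, and a player measures her assigned arm if it belongs to her prescribed set.

### A.2 Rank

The *level-$s$ estimate* of a player–arm pair is obtained in a block of size $n_s$ when it is first needed. It is stored, so each pair is measured at most once per level during the entire run.

The main component of Rank is Probe$(\lambda)$, where $\lambda\in\{\ell,L\}$. A probe starts with no intervals. To *refresh* an arm, a player gives it the closed interval centered at its estimate for the current level $s$, with radius
$$r_s=4\sqrt{\lambda/n_s}.$$
If the arm already had an interval that does not contain the new one, the probe *aborts*.

**Algorithm 2: Probe$(\lambda)$ on $(H_i)_i$**

Repeat the following *stage* until all $K$ shifts have been used in Step 1. Arms inserted in the current stage are *new*, and those inserted in earlier stages are *old*.

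1. Go through the unused shifts in order. In each, every player whose assigned arm is in her set $H_i$ inserts it by refreshing it. Stop when the shifts run out, or after the first shift at which two new arms of one player have intersecting intervals.
2. In one sweep, each player refreshes her old arms whose intervals meet the interval of one of her new arms.
3. A *conflict* is a player together with two of her inserted arms whose intervals intersect. Color the conflicts greedily, so that conflicts of one color share no player and no arm.
4. Process the colors in order. For the current color, use two blocks to refresh both arms of each of its remaining conflicts. If a conflict of this color still remains, *raise the level* by setting $s\leftarrow s+1$, and repeat with the same color. Otherwise move to the next color.

**Algorithm 3: Rank on $(H_i)_i$**

1. If no $H_i$ has two arms, return the trivial orders. In the minimax instantiation, go directly to Step 4.
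2. Run Probe$(\ell)$. If it aborts, go to Step 4. Otherwise let $g$ be the smallest distance between two final interval centers belonging to the same player.
3. *Verify* by sweeping the sets $H_i$ with size $v=\lceil36L/g^2\rceil$. If each player's new estimates are pairwise more than $2w(v)$ apart, return their orders.
4. Run Probe$(L)$ and return the orders of its final intervals.

### A.3 Repair

Let $U$ be the set of unheld players in the simulation, let $u=|U|$, and let $F$ be the set of unheld arms. Exactly $N-u$ arms are held. Every $G_k$ has at least $N+1$ arms, so
$$|G_k\cap F|\ge u+1.\tag{1}$$
The *home* of a held player is the arm that holds her. Using (1), give the players $p_k\in U$ distinct homes in their sets $G_k\cap F$.

**Algorithm 4: Repair for $p_i\in U$**

1. Player $p_i$ measures every arm of $G_i\cap F$ with size $M^+$. The others stay at home, with one exception. A player $p_k$ whose home is being measured belongs to $U$, and she spends that block on an unoccupied arm of $G_k\cap F$. Such an arm exists by (1).
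2. Let $y_1\ge y_2\ge\cdots$ be these estimates, and put $g=y_u-y_{u+1}$. If $g\le8w(M^+)$, return failure.
3. Player $p_i$ measures all $K$ arms with size $\lceil64L/g^2\rceil$. Let $H$ be the set of arms whose new estimate is at least $(y_u+y_{u+1})/2$.
4. Call Rank with $H$ for $p_i$ and empty sets for the others. Replace $\sigma_i$ by the sorted list of $H$, cut after its $u$-th arm from $F$.

In Steps 3 and 4, each other player stays at home, except that she is idle while her home is being measured. We call the blocks of Step 1 *long*. All other blocks of the algorithm are *ordinary*.

## B Proofs

### B.1 Proof of Theorem 4.1(a)

We analyze the algorithm without the guard. The guarded algorithm agrees with it on every path on which fewer than $S-1$ switches are made by each player. All counts below also apply to a run cut short by the horizon.

Define two events:

- $\mathcal E$: every estimate from a block of size $n$ has error at most $w(n)$.
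- $\mathcal E_0$: for every $s$, every level-$s$ estimate has error at most $\sqrt{\ell/n_s}$.

Let $R$ be the number of raises. Let $P$ be the number of phases, with $P=1$ if $K\le N+1$. Let $M_e$ and $M_e^+$ be the sizes in phase $e$, and put $\xi_e=M_e/(N^2L)$. Since $M_{e+1}\ge M_e^+\ge M_e\sqrt{\xi_e}$ and $\xi_1\ge4$,
$$\xi_{e+1}\ge\frac{M_e^+}{N^2L}\ge\xi_e^{3/2},\qquad M_{e+1}\ge2M_e.\tag{2}$$
Let $\bar v$ be the largest verification size, or $0$ if there is none. Lemma B.6 shows that on $\mathcal E$ each player has
$$\text{switches}=O(KP+R),\qquad \text{total loss}=O\big(K\max\{n_{R+1},\bar v,L/\Delta^2\}\big).\tag{3}$$

*Number of phases.* The range of $q$ gives $\rho\ge1$. If $P\ge2$, then $M_{P-1}\le T$. Since $\xi_1\ge4\rho$, (2) gives
$$(3/2)^{P-2}\le\frac{\log T}{\log(4\rho)}.$$
If $\rho\ge\log T$, then $T^{1/q}\le\rho^2$, and the right side is at most $2q$. Otherwise $q\ge\log T/(2\log\log T)\ge\sqrt{\log T}/2$, and the right side is at most $4q^2$. Hence $P=O(\log q)$.

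*Number of raises.* If $R\ge1$, the last raise follows a completed measurement of size $n_R$, so $\gamma^{R-1}\le T$. If $K>\log T$, then $\gamma\ge4$ gives $R\le2K$. If $K\le\log T$, then $\ell\le24\log(2\log^2T)\le96\sqrt{\log T}$. In that case $\gamma\ge\rho\sqrt{\log T}\ge T^{1/(2q)}$, so $R\le2q+1$.

By (3), each player makes $O(K\log q+q)$ switches on $\mathcal E$, and $O(K+q)$ if $K\le N+1$. Choose $S$ to exceed this bound by two. The guard then never acts on $\mathcal E$, and it enforces the budget on every other path.

*Regret.* We have $\gamma\le5\rho L/\ell$. Also $n_1=O(\rho L/\Delta^2)$, because $\Delta\le2/N$. On $\mathcal E$, Lemma B.5 shows that every input to Rank consists of leading arms, so Lemma B.4 applies. On $\mathcal E\cap\mathcal E_0$ it gives
$$n_{R+1}\le\max\{n_1,100\gamma\ell/\Delta^2\}=O(\rho L/\Delta^2),\qquad \bar v\le57L/\Delta^2.$$
On $\mathcal E$ alone it gives
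$$n_{R+1}\le\max\{n_1,100\gamma L/\Delta^2\},\qquad \bar v\le(L/\ell)\,n_{R+1}.$$
Since $L/\ell\le2\log T$, the last two quantities are $O(\log^2T\cdot\rho L/\Delta^2)$. By (3) and Lemma B.1,
$$Reg_i(T)\le O\!\left(\frac{K\rho L}{\Delta^2}\right)\big(1+\mathbb P(\mathcal E_0^c)\log^2T\big)+T\,\mathbb P(\mathcal E^c)=O\!\left(\frac{K\rho L}{\Delta^2}\right).$$
Finally, $\rho L=32T^{1/q}$. $\square$

**Lemma B.1.** *$\mathbb P(\mathcal E^c)\le2/T^2$ and $\mathbb P(\mathcal E_0^c)\le1/\log^2T$.*

*Proof.* The pair and the size $n$ of a measurement are determined before it starts. Clipping does not increase the error. For $\lambda\ge1$, rounding adds at most $1/(2n)\le\frac12\sqrt{\lambda/n}$. By Lemma C.1, conditionally on the past, the error exceeds $\sqrt{\lambda/n}$ with probability at most $2e^{-\lambda/8}$.

There are at most $NT\le T^2$ measurements, and $2e^{-L/8}=2T^{-4}$. This proves the first bound.

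Since $n_s\ge4^s$, only levels $s\le\log T$ produce estimates. Each pair is measured at most once per level, so there are at most $K^2\log T$ level estimates. The second bound follows from $2e^{-\ell/8}=2(2K\log T)^{-3}$. $\square$

**Lemma B.2 (Cost of a probe).** *Whatever the estimates are, a probe has the following properties.*

1. *After each completed stage, each player's intervals are pairwise disjoint.*
2. *If the probe raises the level $R'$ times, each player makes at most $11K+2R'$ refreshes.*
3. *The probe uses at most $44K$ blocks at each level.*

*Proof.* Until an abort, refreshing an inserted arm can only shrink its interval. Step 4 therefore creates no conflict, and it removes every existing one. This proves (1).

Fix a stage that starts at level $s$, and a player with $k$ new arms. Her intervals split into three families, each pairwise disjoint: the old arms, the new arms other than the last one inserted, and that last arm. Before Step 4, all intervals have length at least $2r_s$. An interval of length $2r_s$ meets at most two members of one family. Indeed, if it met three, it would contain the middle one in its interior.

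It follows that Step 2 makes at most $2k$ refreshes. After Step 2, every conflict contains a new arm. Both of its intervals have length exactly $2r_s$, since an old interval that now meets a new one also met it before Step 2 and was refreshed. Hence each arm lies in at most four conflicts of this player, and she has at most $\min\{4k,2K\}$ conflicts.

The first iteration for a color refreshes each of its conflicts at most once. Every further iteration follows a raise and costs each player at most two refreshes. The stage thus costs the player at most $k+2k+8k$ refreshes, plus two per raise. The values of $k$ sum to at most $K$ over the stages, which proves (2).

Over all players, an arm lies in at most $4N$ conflicts. A conflict therefore shares its player or an arm with fewer than $2K+8N\le10K$ others, and greedy coloring uses at most $10K$ colors. A color has at most one iteration per level. So one stage uses at most $K+K+20K$ blocks at any level.

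Every stage except possibly the last ends Step 1 with two intersecting new intervals. These can change only at a higher level, so the stage raises the level. Consequently at most two stages operate at any given level, which proves (3). $\square$

**Lemma B.3 (Accuracy of a probe).** *Consider Probe$(\lambda)$. Suppose that, for all $s$, every level-$s$ estimate has error at most $\sqrt{\lambda'/n_s}$, where $\lambda'\ge\lambda$.*

1. *If each $H_i$ consists of leading arms of $p_i$, then a raise from level $s$ implies $n_s\le100\lambda'/\Delta^2$.*
2. *If $\lambda'=\lambda$, the probe does not abort, and every interval contains its mean. If two final centers of one player are at distance $g$, the corresponding means differ by between $3g/4$ and $5g/4$.*

*Proof.* At a raise, two leading arms of one player have level-$s$ estimates within $2r_s$ of each other. Thus $\Delta\le2r_s+2\sqrt{\lambda'/n_s}\le10\sqrt{\lambda'/n_s}$, which proves (1).

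If $\lambda'=\lambda$, the error of a center is at most a quarter of its radius. For $s'>s$ we have $r_{s'}\le r_s/2$. Every point of an arm's level-$s'$ interval is therefore within $r_s/4+r_{s'}/4+r_{s'}\le7r_s/8$ of its level-$s$ center. A refresh at the same level changes nothing. So the probe does not abort.

Two final intervals of one player are disjoint, so their radii sum to less than $g$. The errors of their centers then sum to less than $g/4$. $\square$

**Lemma B.4 (Rank).** *Consider a call to Rank that raises the level $R'$ times and uses blocks of size at most $h$. It lasts $O(Kh)$ rounds, and each player makes $O(K+R')$ measurements. Each player–arm pair is measured in at most $R'+3$ blocks, which together last at most $10h$ rounds.*

*If each $H_i$ consists of leading arms of $p_i$, the following also hold.*

1. *On $\mathcal E$, Probe$(L)$ does not abort and the returned orders are correct. A raise from level $s$ implies $n_s\le100L/\Delta^2$. A verification at level $s$ has size $v\le(L/\ell)n_s$.*
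2. *On $\mathcal E\cap\mathcal E_0$, in the geometric instantiation, Step 4 is not reached. A raise from level $s$ implies $n_s\le100\ell/\Delta^2$, and $v\le57L/\Delta^2$.*

*Proof.* A call consists of at most two probes and one sweep. The grid sizes not exceeding $h$ sum to at most $4h/3$. The counts now follow from Lemma B.2 and from the fact that a pair is measured at most once per level and once for verification.

On $\mathcal E$, an accepted verification gives the correct orders. Lemma B.3 with $\lambda'=L$ gives the claims about Probe$(L)$ and about raises. The final intervals of Probe$(\ell)$ are disjoint and have radius at least $r_s$. Hence $g>8\sqrt{\ell/n_s}$ and $v\le\frac9{16}(L/\ell)n_s+1\le(L/\ell)n_s$. This proves (1).

On $\mathcal E\cap\mathcal E_0$, apply Lemma B.3 with $\lambda=\lambda'=\ell$. The first probe does not abort, its raises obey the stated bound, and $\Delta\le5g/4$. The last inequality gives $v\le57L/\Delta^2$.

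All true gaps within each $H_i$ are at least $3g/4$, while $w(v)\le g/6$. The verification estimates therefore differ by at least $3g/4-2w(v)>2w(v)$, and the verification is accepted. $\square$

**Lemma B.5 (One phase).** *On $\mathcal E$, every phase has the following properties.*

1. *Every input to Rank consists of leading arms. Each $\sigma_i$ is always a prefix of the true preference list of $p_i$, and a successful repair extends it.*
2. *A held player has loss at most $0$ at home. An unheld player $p_k$ has loss at most $8w$ on every arm of $G_k$. If all players are held, the matching is $m^*$.*
3. *A failed repair implies $M^+\le100L/\Delta^2$. The size used in Step 3 of Repair is at most $101L/\Delta^2$.*
4. *Repair is called at most once for each player.*

*Proof.* We use the fact that perturbing each entry of a vector by at most $w$ changes each order statistic by at most $w$.

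*Initial lists.* Let $\nu_i$ be the $(N+1)$-th largest mean of $p_i$, so that $|\theta_i-\nu_i|\le w$. Arms in $H_i$ have mean greater than $\theta_i+w\ge\nu_i$, so they are leading. The set $G_i$ contains every leading arm, and all its arms have mean at least $\theta_i-3w$.

If $\sigma_i$ is nonempty, its last arm has mean greater than $\theta_i+3w$. Arms outside $H_i$ have mean at most $\theta_i+3w$. Since Rank is correct, $\sigma_i$ is a true prefix. Every arm outside $\sigma_i$ has $x_{i,j}\le\theta_i+4w$, and hence mean at most $\theta_i+5w$.

*Repairs.* Suppose that the current lists are true prefixes, and consider a repair for $p_i$. Write $w^+=w(M^+)$, and let $z_1>z_2>\cdots$ be her means on $F$. At most $u+(N-u)=N$ arms have mean greater than $z_{u+1}$. The best $u+1$ arms of $F$ are therefore leading and belong to $G_i$. Consequently
$$|y_k-z_k|\le w^+\quad(k\le u+1),\qquad \Delta\le z_u-z_{u+1}\le g+2w^+.$$
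If the repair fails, then $\Delta\le10w^+$. Otherwise $w^+<g/8$ and $\Delta\le5g/4$. This proves (3).

In the second case, the estimates in Step 3 have error at most $g/8$. An arm of $H$ has mean at least $y_{u+1}+3g/8>z_{u+1}$, so it is leading. An arm with mean at least $z_u$ has estimate at least $y_u-g/4$, so it belongs to $H$. The new list is thus exactly the true prefix of arms with mean at least $z_u$.

Every arm of the old list has rejected $p_i$ and is therefore held. So the old list contains no arm of $F$, and the new list extends it. Induction over the repairs proves (1).

*Losses.* By (1), the simulation is an initial part of a run of deferred acceptance on the true preferences. Lemma C.2 gives the claims in (2) about held players. An unheld player $p_k$ has been rejected by her whole list, so $m_k^*\notin\sigma_k$. Hence $\mu_{k,m_k^*}\le\theta_k+5w$, and her loss on $G_k$ is at most $8w$.

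*No second repair.* A failed repair ends the phase. After a successful repair, suppose that $p_i$ is later rejected by her whole new list. Then its $u$ arms from $F$ are held. So are the $N-u$ arms that were held at the time of the repair. This requires $N$ players other than $p_i$, which is impossible. $\square$

**Lemma B.6 (Totals).** *For either instantiation, the bounds (3) hold on $\mathcal E$.*

*Proof.* Initialization costs $O(K)$ switches and loss at most $2NK\le Kn_1$. The final matching is $m^*$, so playing it causes no loss. If $K\le N+1$, all arms are leading, and Lemma B.4 proves the claim. Assume from now on that $K\ge N+2$.

Fix a player and a phase $e$. Let $R_e$ be the number of raises in the phase, and let $h_e\ge M_e$ be its largest ordinary block size. We have $Nw\le1/2$, and by Lemma B.5 there are at most $N$ repairs. We split the phase into four parts.

- *The initial sweep and call to Rank.* These cost $O(Kh_e)$ loss and $O(K+R_e)$ switches.
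- *Long blocks.* These last at most $3NKM_e^+$ rounds in total. Apart from at most $K$ idle rounds used for her own announcements, the player loses at most $8w$ per round. Her loss is at most $K+24K\cdot NwM_e^+\le K+48KM_e$. She makes $O(K)$ switches in her own repair. In each other repair she makes $O(1)$, including the move to her new home.
- *Steps 3 and 4 of her own repair.* These occur at most once. They cost $O(Kh_e)$ loss and $O(K+R_e)$ switches.
- *Steps 3 and 4 of another player's repair.* Suppose that this repair makes $R'$ raises. By Lemma B.4, the player's home is measured in at most $R'+4$ blocks, lasting at most $13h_e$ rounds. She spends the other $O(Kh_e)$ rounds at home. She thus makes $O(1+R')$ switches and loses $O(h_e+wKh_e)$. Summing over at most $N$ repairs gives $O(N+R_e)$ switches and $O(Kh_e)$ loss.

The phase therefore costs $O(K+R_e)$ switches and $O(Kh_e)$ loss. Summing over the phases proves the switching bound.

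Let $h=\max_eh_e$. For $e<P$, the update of $M$ ensures $h_e\le M_{e+1}$. By (2),
$$\sum_{e=1}^Ph_e\le2M_P+h_P\le3h.$$

It remains to bound $h$. An ordinary size is a grid size, a verification size, a size from Step 3 of Repair, or some $M_{e+1}$. The last is either an earlier ordinary size or the size $M_e^+$ of a failed repair. By Lemma B.5(3) and induction over the blocks,
$$h\le\max\{n_{R+1},\bar v,101L/\Delta^2\}.\qquad\square$$

### B.2 Proof of Theorem 4.1(b)

The guard enforces the budget in every market, and $b\ge\sqrt T$. If $100L/\Delta^2\ge T/K$, then
$$Reg_i(T)\le T\le10b\sqrt{KL}/\Delta,$$
as required. Assume therefore that $100L/\Delta^2<T/K$, and work on $\mathcal E$.

We have $Kn_1\ge b$ and $Kn_{s+1}\ge b\sqrt{Kn_s}$. By induction, $Kn_s\ge b^{2-2^{1-s}}$, so $n_q\ge T/K$. Lemma B.4(1) rules out a raise from level $q$. Hence $R\le q-1$.

Next, $\xi_1\ge b/(N\sqrt{KL})$, so $\xi_1^2\ge T/(KN^2L)$. If there is a second phase, (2) gives
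$$M_2^+\ge N^2L\,\xi_1^{9/4}\ge T/K.$$
By Lemma B.5(3), no repair in that phase fails. Hence $P\le2$. By (3), each player makes $O(K+q)$ switches on $\mathcal E$, and we choose $S$ to exceed this bound by two.

There is no verification in this instantiation. Lemma B.4(1), the definition of the grid and $N\le2/\Delta$ give
$$n_{R+1}=O\!\left(\frac L{\Delta^2}+\frac{b\sqrt{L/K}}\Delta\right).$$
By (3), the loss on $\mathcal E$ is $O(KL/\Delta^2+b\sqrt{KL}/\Delta)$. The second term dominates, since $\sqrt{KL}/\Delta\le\sqrt T\le b$. The event $\mathcal E^c$ contributes at most $2/T$ to the regret.

For $q=\lceil\log_2\log T\rceil$, we have $b\le T^{1/2+2^{-q}}\le e\sqrt T$. This gives the last claim. $\square$

### B.3 Proof of Remark 4.1

Work on $\mathcal E$. If $R\ge1$, Lemma B.4(1) gives $4^RL\le n_R\le100L/\Delta^2$. If $P\ge2$, then (2) and Lemma B.5(3) give
$$4^{(3/2)^{P-1}}\le\frac{M_{P-1}^+}{N^2L}\le\frac{100}{\Delta^2}.$$
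Substitute these bounds into (3). The event $\mathcal E^c$ adds at most $2/T$ to the expected number of switches. $\square$

### B.4 Proof of Theorem 5.1

In all markets below, every arm ranks the players as $p_1\succ p_2\succ\cdots\succ p_N$. The stable matching is then obtained by letting the players choose in this order. Means that are not specified equal $\mu_{i,j}=j/(2K)$.

Write the assumed regret bound as $f(\Delta)$, a decreasing function:

- In part (a), $f(\Delta)=B/\Delta^2$ with $B=T^{1/q}K\log T$.
- In part (b), $f(\Delta)=B'/\Delta$ with $B'=\sqrt{KT}\log T$.

In part (a), we have $T^{1/q}\ge\log T\ge q\ge q_0$ and $K\le T^{1/\sqrt q}$. Hence
$$B\le KT^{2/q},\qquad KB\le T^{4/\sqrt q}.\tag{4}$$
We take $q_0$ and $T_0$ sufficiently large throughout. Each of the three steps fixes a base market and bounds the expected number of switches in it from below.

**Step 1: $S\ge K/4$.** The base market has the default means. For each $j$, define an alternative by setting $\mu_{1,j}=1$. Its gap is at least $1/(2K)$.

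If $p_1$ is never matched to $a_j$ in this alternative, she loses at least $T/2$, and her loss is nonnegative in every round. In both parts $f(1/(2K))\le T/8$, so this event has probability at most $1/4$. By Lemma C.3 with $t=0$, it has the same probability in the base market. There $p_1$ visits at least $3K/4$ arms in expectation. Thus $S\ge3K/4-1\ge K/4$.

**Step 2: two contested arms.** In the base market, set
$$\mu_{1,1}=\mu_{1,2}=3/4,\qquad \mu_{2,1}=\mu_{3,2}=1.$$
This market has a tie. The budget still holds almost surely in it, because the laws of a $T$-round history under different Gaussian means are mutually absolutely continuous.

Fix an integer $t\ge K^2$ and put $\delta=1/(2\sqrt t)$. For $j\in\{1,2\}$, alternative $j$ increases $\mu_{1,j}$ by $\delta$. Its gap is $\delta$, and the stable arm of $p_1$ is $a_j$. If $j=2$, then $p_2$ gets $a_1$. If $j=1$, then $p_2$ gets $a_K$ and $p_3$ gets $a_2$. In either case some player $p_k$ has stable arm $a_{3-j}$, with mean $1$, and her other means are at most $1/2$.

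The losses of $p_1$ and $p_k$ are always nonnegative. Whenever $p_1$ is not matched to $a_j$, either she loses at least $1/4$, or she occupies $a_{3-j}$ and $p_k$ loses at least $1/2$. The expected number of such rounds is therefore at most $8f(\delta)$.

Call a window $(t,t']$ *wide* if $t+64f(\delta)\le t'\le T$. In alternative $j$, the probability that $p_1$ misses $a_j$ throughout a wide window is at most $1/8$. By Lemma C.3, this probability is at most $3/8$ in the base market. So in the base market she visits both arms within the window with probability at least $1/4$. Hence $W$ disjoint wide windows force $S\ge W/4$.

If $K>\log T$, Step 1 already gives $S=\Omega(q)$ in part (a) and $S=\Omega(\log\log T)$ in part (b). Assume that $K\le\log T$, and start from $t_0=K^2$.

In part (a), take $t_{k+1}=\lceil257B\rceil t_k$. These windows are wide as long as they end by $T$. By (4), $\lceil257B\rceil\le T^{4/q}$, and also $t_0\le T^{2/q}$. There are at least $\lfloor(q-2)/4\rfloor$ wide windows, so $S=\Omega(q)$.

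In part (b), take $t_{k+1}=t_k+\lceil128B'\sqrt{t_k}\rceil$. With $\beta=\sqrt T\log^2T$, we have $t_0\le\beta$, and $t_{k+1}\le\beta\sqrt{t_k}$ whenever $t_k\le T$. By induction,
$$t_k\le\beta^{2-2^{-k}}\le T^{1-2^{-k-1}}\log^4T\le T$$
as long as $2^{k+1}\le\log T/(4\log\log T)$. There are $\Omega(\log\log T)$ wide windows. Together with Step 1, this proves part (b).

**Step 3: many uncontested arms.** It remains to prove $S=\Omega((K-N)\log q)$ in part (a), for $K>N$. In the base market, set $\mu_{i,i}=1$ for $i<N$, and
$$\mu_{N,j}=\begin{cases}\frac14+\frac j{4K},&j<N,\\[2pt]\frac14-\frac j{KT},&j\ge N.\end{cases}$$

Fix an integer $t\ge(1024KB)^2$ with $t^2\le T$, and put $\delta=1/(4\sqrt t)$. Then $1/T\le\delta\le1/(8K)$. For $j\ge N$, alternative $j$ sets $\mu_{N,j}=1/4+\delta$. This changes one mean by at most $2\delta$. The gap of the alternative is at least $\delta$. Its stable matching gives $a_i$ to $p_i$ for $i<N$, and $a_j$ to $p_N$.

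Consider the sum of all players' losses in one round of alternative $j$. The players $p_i$ with $i<N$ never have negative loss. There are three cases.

- If $p_N$ is on $a_j$, the sum is nonnegative.
- If $p_N$ is on $a_i$ with $i<N$, she gains less than $1/4$, while $p_i$ loses at least $1/2$.
- Otherwise $p_N$ loses at least $\delta$.

The sum is thus at least $\delta$ whenever $p_N$ is not on $a_j$. The expected number of such rounds is at most $NB/\delta^3=64NBt^{3/2}$.

The window $(t,t^2]$ has length at least $t^2/2$. So in alternative $j$, player $p_N$ misses $a_j$ throughout this window with probability at most $128NB/\sqrt t\le1/8$. By Lemma C.3, this probability is at most $3/8$ in the base market. Her expected number of switches inside the window in the base market is therefore at least
$$\tfrac58(K-N+1)-1\ge\tfrac14(K-N).$$

Take $t_0=\lceil(1024KB)^2\rceil$ and $t_{k+1}=t_k^2$. By (4), $t_0\le T^{9/\sqrt q}$. At least $\lfloor\log_2(\sqrt q/9)\rfloor$ of these disjoint windows end by $T$. Hence $S=\Omega((K-N)\log q)$.

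Averaging the bounds of the three steps proves part (a). $\square$

## C Technical Lemmas

**Lemma C.1** (Lattimore & Szepesvári, 2020, Corollary 5.5). *If $\hat\mu$ is the average of $n$ independent 1-subgaussian variables with mean $\mu$, then $\mathbb P(|\hat\mu-\mu|\ge x)\le2e^{-nx^2/2}$ for every $x>0$.*

**Lemma C.2** (Gale & Shapley, 1962; McVitie & Wilson, 1971). *With strict complete preferences and $N\le K$, player-proposing deferred acceptance ends at $m^*$, whatever the order of proposals. An arm that holds a player continues to hold some player. No player $p_i$ is ever rejected by $m_i^*$, so any arm that holds her during the run is at least as good for her as $m_i^*$.*

**Lemma C.3.** *Consider two markets with unit-variance Gaussian rewards that differ only in $\mu_{i,j}$. Let $A$ be the event that $p_i$ is not matched to $a_j$ in any round of $(t,t']$. If $t=0$, then $A$ has the same probability in both markets. If $t\ge1$ and the two means differ by at most $1/(2\sqrt t)$, the two probabilities differ by at most $1/4$.*

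*Proof.* Draw the algorithm's random seed and a sequence of rewards for each pair in advance. The $k$-th match of a pair reveals the $k$-th entry of its sequence. To decide whether $A$ occurs, simulate the algorithm until round $t'$, stopping early if $p_i$ is matched to $a_j$ after round $t$. This reads at most the first $t$ rewards of that pair.

So $A$ is a function of those $t$ rewards and of independent variables whose law is the same in both markets. The case $t=0$ follows. For $t\ge1$, the Kullback–Leibler divergence between the two laws of all these variables is at most $t\cdot\frac12\cdot\frac1{4t}=\frac18$. Pinsker's inequality bounds their total variation distance by $1/4$. $\square$
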